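# Safety of Statistical Model Predictive Shielding at High Control Rates

Claude

*Autonomous unpublished manuscript*

Abstract—**Statistical model predictive shielding (SMPS) follows a learned policy when $K$ simulated recoveries all succeed, and a backup policy otherwise. Every check can err, so existing guarantees weaken with the number of control steps and vanish when a fixed mission is run with a faster control loop. We ask whether the shield really becomes less safe. We determine its worst-case crash rate, up to universal constants, for every disturbance distribution. As the control period tends to zero, there is a dichotomy. If the disturbance has infinite Fisher information, as uniform noise does, the worst-case crash probability tends to one for every $K$. Otherwise, we obtain asymptotically matching bounds of the form $1-e^{-D/(2K+1)}$, where $D$ is an information distance between the two policies that does not depend on the control rate. A pipelined shield satisfies the same limiting bounds with one simulation per step.**

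## I. Introduction

A shield makes a learned controller safe by overriding it with a backup controller when necessary. In *model predictive shielding (MPS)* [2, 12], the decision is made online, by simulating one step of the learned policy $\hat\pi$ followed by a recovery under the backup policy $\pi_{\text{backup}}$. Bastani, Li, and Xu [3] gave a simple version for stochastic dynamics. Their algorithm, *statistical MPS (SMPS)*, samples $K$ such rollouts and uses $\hat\pi$ if all of them succeed.

This test often accepts an action whose rollouts fail with probability $1/K$. A union bound over $n$ steps therefore gives a crash probability of $O(n/K)$. Accordingly, [3] increases $K$ with time, and offers only a per-step guarantee for the constant $K$ used in practice.

However, $n$ is not determined by the mission. Raising the control rate from 10 Hz to 1 kHz multiplies it by 100, although the robot and its environment are unchanged. The faster shield has more chances to err, but each error lasts for less time. (Checking less often avoids the issue, at the price of committing to $\hat\pi$ between checks.) We ask which effect wins: *does a statistical shield become less safe when it is run faster?*

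*a) Contributions:* We show that the answer depends on how well the disturbance hides the difference between the two policies.

- We bound the crash probability of SMPS using the Hellinger distance between the learned and backup transitions (Theorem IV.1). The bound involves neither the dimension nor any smoothness of the dynamics. Together with the union bound, it is tight on long missions for every disturbance distribution (Theorem IV.3).
- We prove that SMPS has a guarantee independent of the control rate exactly when the disturbance has finite Fisher information, and we find the exponent $1/(2K+1)$ of that guarantee (Theorem V.2).
- We show that the $K$ rollouts can then be spread over $K$ steps, which divides the running time by $K$ (Theorems V.2 and V.3).

*b) Example:* A robot starts at distance $\ell$ from a wall. The learned policy drives toward the wall at unit speed, the backup policy drives away at unit speed, and the position has Brownian noise of intensity $\sigma$. Without a shield, the mean time to crash is $\ell$. With SMPS at a high control rate, it is at most $\ell+3K\sigma^2$, which is the right order (Section VI). Thus, once the control loop is fast enough, *less* noise leaves the shield *less* able to protect the robot, even though it never crashes when $\sigma=0$.

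## II. Background & Related Work

Sampling-based shields certify each decision separately. This holds for robust MPS [12], for SMPS [3], and for the recent DRS-gatekeeper [4], which also handles distributional ambiguity. For a whole mission, these works appeal to a union bound over decisions [4, Remark 2]. Scenario MPC similarly bounds the frequency of violations per step by $O(1/K)$ [14]. To our knowledge, $O(n/K)$ is the best previous mission-level bound for SMPS with constant $K$. The sensitivity of such bounds to the time discretization has been noted in risk estimation for a fixed controller [6].

Supermartingale certificates avoid the union bound [10]. The closest such work is that of Wang et al. [16], who use the long-term safety probability of a reference controller as a barrier function in continuous time. Their controller evaluates this probability and its derivatives. We use the same function, but only in the analysis: our shields see nothing except whether their rollouts succeed.

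A change of measure bounds the risk of any controller that is close to a safe one in Kullback–Leibler (KL) or Rényi divergence [1]. Such bounds ignore the checks, so they do not improve with $K$. In shielding, KL divergence has been used for a different purpose, namely to control model error within one check [7].

We borrow several classical ideas. Our first lower bound combines likelihood-ratio betting [9] with the Shiryaev–Roberts recursion [13]. The facts about Fisher information in Appendix C are standard [8, 15]. Our pipelined shield uses the clearance rule of Dodge's continuous sampling plan [5].

## III. Problem Formulation

A *system* consists of measurable dynamics $x_{t+1}=f(x_t,u_t,w_t)$ with i.i.d. disturbances, policies $\hat\pi$ and $\pi_{\text{backup}}$, sets $\mathcal X_{\text{inv}}\subseteq\mathcal X_{\text{safe}}$, an initial state $x_0\in\mathcal X_{\text{inv}}$, and a recovery horizon $N\le\infty$. A mission has $n$ steps, and the robot *crashes* if $x_t\notin\mathcal X_{\text{safe}}$ for some $t\le n$. Without loss of generality, unsafe states are absorbing.

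**Assumption III.1.** From every $x\in\mathcal X_{\text{inv}}$, the policy $\pi_{\text{backup}}$ crashes within $n$ steps with probability at most $\nu$.

The invariant sets of [3] have $\nu=0$. Allowing $\nu>0$, as in [4], also covers unbounded noise.

**Definition III.2.** A *rollout* from $x$ simulates $\hat\pi$ for one step and $\pi_{\text{backup}}$ afterwards, with fresh disturbances. It *succeeds* if it is in $\mathcal X_{\text{inv}}$ at some step $1\le\tau\le N$ without having crashed. We write $\phi(x)$ for its probability of failure. At each step, *SMPS* draws $K$ independent rollouts, and uses $\hat\pi$ if all succeed and $\pi_{\text{backup}}$ otherwise.

Our goal is to determine $\mathbb P(\text{crash})$, taken jointly over the disturbances and the rollouts.

Let $\hat P_x$ and $P_x$ be the distributions of the next state under $\hat\pi$ and $\pi_{\text{backup}}$, and write $Pg=\int g\,dP$. Let $V_t(x)$ be the probability that $\pi_{\text{backup}}$, started at $x$, is in an unsafe state after $n-t$ steps. Along the shielded trajectory, put
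$$v_t=V_t(x_t)=P_{x_t}V_{t+1},\qquad q_t=\hat P_{x_t}V_{t+1}.$$
Then $v_0\le\nu$, and $v_n=V_n(x_n)$ is the indicator of a crash. A successful rollout, continued under $\pi_{\text{backup}}$, stays safe for $n$ more steps with probability at least $1-\nu$. Hence
$$(1-\nu)(1-\phi(x_t))\le 1-q_t,\qquad\text{and so}\qquad q_t\le\phi(x_t)+\nu.\tag{1}$$

## IV. Crash Rate of Statistical MPS

For distributions with densities $\hat p$ and $p$ relative to a common measure, define
$$H^2=\int\big(\sqrt{\hat p}-\sqrt p\big)^2,\qquad M_\Lambda=\int(\hat p-\Lambda p)_+ .$$
These are the squared Hellinger distance and the mass by which $\hat p$ exceeds $\Lambda p$. We write $H^2(x)$ and $M_\Lambda(x)$ for their values on $(\hat P_x,P_x)$. We prove the following guarantee in Appendix A.

**Theorem IV.1.** *If $\nu\le1/K$, then SMPS satisfies $\mathbb P(\text{crash})\le\nu+n/K$. Moreover, for every $\Lambda\ge1$,*
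$$\mathbb P(\text{crash})\le5\Lambda\nu+\mathbb E\sum_{t=0}^{n-1}\left(\frac{32\Lambda H^2(x_t)}{K}+M_\Lambda(x_t)\right).$$

The first bound is the union bound. The second charges each step by how distinguishable the two policies are. To state its optimality, we fix the channel through which the action affects the robot.

**Definition IV.2.** A system is *driven by* the distributions $(\hat Q,Q)$ if its next state is $F(x,z,\omega)$. Here the *signal* $z$ has distribution $\hat Q$ under $\hat\pi$ and $Q$ under $\pi_{\text{backup}}$, and $\omega$ is independent noise. Let
$$\beta(\alpha)=\sup\{\hat Q\psi:\ 0\le\psi\le1,\ Q\psi\le\alpha\}$$
be the power of the best level-$\alpha$ test of $Q$ against $\hat Q$. With $H^2$ evaluated on $(\hat Q,Q)$, the *crash rate* is
$$\rho=\min\{1/K,\ \beta(H^2/K)\}.$$

**Theorem IV.3.** *Let $\hat Q\ne Q$, $0<\nu\le1/K$, and $n\ge64\log(e/\nu)/H^2$. Let $p^*$ be the supremum of the crash probability of SMPS over systems driven by $(\hat Q,Q)$ that satisfy Assumption III.1. For universal constants $c,C>0$,*
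$$c\min\{1,n\rho\}\le p^*\le C\min\{1,n\rho\},\qquad p^*\ge1-C/\sqrt{n\rho}.$$

See Appendix B for the proof. Intuitively, $v_t$ is the wealth of a gambler who bets on the signal and wins when the wealth reaches one. The bets are fair under $\pi_{\text{backup}}$, while under $\hat\pi$ wealth can grow by a fraction of order $H^2$ per step. The shield withdraws the favorable odds once the wealth passes $1/K$. The gambler can thus sustain an income of order $H^2/K$ per step, and the best long shot available at that price wins with probability $\beta(H^2/K)$.

**Remark IV.4.** The lower bound needs $\nu>0$: if $\hat Q\ll Q$ and $\nu=0$, then no rule for switching between the policies can crash. Our worst-case systems are synthetic, use $N=n$, and are not required to be smooth. Section VI shows the same behavior in a linear system.

## V. High Control Rates

Fix a mission duration $T>0$, a control authority $B>0$, and a distribution $\mu$ on $\mathbb R^d$. For a control period $\Delta$, let $n=\lfloor T/\Delta\rfloor$ and consider systems
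$$x_{t+1}=F\big(x_t,\ \Delta\,b(x_t,u_t)+\sqrt\Delta\,w_t,\ \omega_t\big),\qquad w_t\sim\mu,\tag{2}$$
where $\omega_t$ is independent noise and $\|b(x,\hat\pi(x))-b(x,\pi_{\text{backup}}(x))\|_2\le B$. The functions $F$ and $b$ are otherwise arbitrary and may depend on $\Delta$. This class includes Euler discretizations of systems with additive state noise, and of control-affine systems with actuator noise.

**Definition V.1.** If $\mu$ has a density $p$ such that $\sqrt p$ has a square-integrable weak gradient, its *Fisher information* is
$$I=\max_{\|\mathbf e\|_2=1}4\int(\mathbf e\cdot\nabla\sqrt p)^2.$$
Otherwise, $I=\infty$. We put $D=IB^2T/2$.

For Gaussian noise of variance $\sigma^2$, we have $I=1/\sigma^2$, and $D$ bounds the KL divergence between the trajectories of the two policies.

We study SMPS together with the *pipelined* shield in Algorithm 1. It draws one rollout per step, and uses $\hat\pi$ if none of the last $K$ has failed.

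**Algorithm 1** Pipelined SMPS. The counter `wait` persists between calls and is initially 0.

```
procedure PipelinedSMPS(x)
    if a fresh rollout from x fails then
        wait ← K
    end if
    if wait = 0 then
        return π̂(x)
    end if
    wait ← wait − 1
    return π_backup(x)
end procedure
```

For a given shield, let $\mathrm{Safe}(\Delta)$ be the infimum of $1-\mathbb P(\text{crash})$ over systems (2) that satisfy Assumption III.1. Our main result is proved in Appendix C.

**Theorem V.2.** *Fix $K\ge1$ and $0<\nu<1/K$, and let $\gamma=(1-\sqrt\nu)(1-\nu)^{2K}$.*

*(i) If $I=\infty$, then SMPS satisfies $\mathrm{Safe}(\Delta)\to0$ as $\Delta\to0$.*

*(ii) If $I<\infty$, then SMPS and pipelined SMPS both satisfy*
$$\gamma\,e^{-\frac{D}{\gamma(2K+1)}}\le\liminf_{\Delta\to0}\mathrm{Safe}(\Delta)\le\limsup_{\Delta\to0}\mathrm{Safe}(\Delta)\le\nu^{-\frac1{2K}}\,e^{-\frac{D}{2K+1}}.$$

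For each $K$, the two exponents agree as $\nu\to0$. If $K\to\infty$ with $K\nu\to0$ and $\log(1/\nu)=o(K)$, as when $\nu=K^{-2}$, then both bounds are $e^{-D/(2K+1)}+o(1)$. In this regime,
$$K=(1+o(1))\,\frac{D}{2\log(1/(1-\epsilon))}$$
is necessary and sufficient for a given crash probability $\epsilon$.

The pipelined shield also has a guarantee at finite rates, proved in Appendix D. It applies to any system from Section III.

**Theorem V.3.** *Let $8\le K\le n$, $\nu\le1/K$, and $\alpha=\log K$. Suppose that $\hat P_x\ll P_x$ and $\|d\hat P_x/dP_x\|_{L^\alpha(P_x)}\le1+R$ for all $x$. Then pipelined SMPS satisfies*
$$\mathbb P(\text{crash})\le5\nu+17nR/K.$$

**Remark V.4.** Adding independent Gaussian dither of variance $s^2$ to $w_t$ makes $I\le1/s^2$. A designer with noisy actuators can therefore move from case (i) to case (ii). The dither must be included in the rollouts, and Assumption III.1 must hold with it.

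## VI. Examples

We evaluate our bounds analytically in several cases.

*a) Shape of the disturbance:* Let $\hat Q$ be the shift of a one-dimensional distribution $Q$ by $\theta\in(0,1]$. In (2), $\theta$ has order $\sqrt\Delta$, so $n\theta^2$ has constant order. Below, $\asymp$ hides universal constants and $\Phi$ is the normal distribution function.

| $Q$ | Test power | Crash rate |
|---|---|---|
| Laplace | $\beta(\alpha)\le e^\theta\alpha$ | $\rho\asymp\theta^2/K$ |
| Gaussian | $\beta(\alpha)=\Phi(\Phi^{-1}(\alpha)+\theta)$ | $\rho\asymp\theta^2/K$ if $\theta^2\log K\le1$ |
| Triangular on $[-1,1]$ | $\beta(0)=\theta^2/2$ | $\rho\ge\min\{1/K,\theta^2/2\}$ |
| Uniform on $[-\frac12,\frac12]$ | $\beta(\alpha)=\min\{1,\alpha+\theta\}$ | $\rho\asymp\min\{1/K,\theta\}$ |

Thus bounded noise can be much worse than Gaussian noise. For uniform noise, the union bound has the right order whenever $K\ge1/\theta$.

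*b) Gaussian noise:* Let $h=B^2\Delta/(2\sigma^2)$, so that $nh\le D$, and let $\nu\le1/K$. For the largest possible shift, the log-likelihood ratio of the signal is $\mathcal N(h,2h)$ under $\hat\pi$. Hence $H^2\le h/2$, and $M_2\le e^{-1/(13h)}$ if $h\le1/8$. For such $h$, Theorem IV.1 gives
$$\mathbb P(\text{crash})\le10\nu+32D/K+ne^{-1/(13h)}.$$
In Theorem V.3 we may take $1+R=e^{(\alpha-1)h}$. If $8\le K\le n$ and $h\log K\le1$, then one rollout per step gives
$$\mathbb P(\text{crash})\le5\nu+34D\log K/K.$$

For instance, take $T=60$ seconds, $B/\sigma=1$, $\epsilon=0.05$, and negligible $\nu$. At 1 kHz, the union bound needs $K>4\times10^5$, even in its sharper form $n/(eK)$. Theorem IV.1 certifies $K=2\times10^4$ at this rate and every higher one. The limiting requirement from Theorem V.2 is $K\approx300$. These gains require the effect of one action to be smaller than one step of noise.

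*c) Wall:* Let $x_{t+1}=x_t+\Delta u_t+\sigma\sqrt\Delta\,w_t$ with $w_t\sim\mathcal N(0,1)$. Take $\hat\pi=1$, $\pi_{\text{backup}}=-1$, $\mathcal X_{\text{safe}}=(-\infty,0)$, $\mathcal X_{\text{inv}}=(-\infty,-\ell]$, $x_0=-\ell$, and $N=\infty$. Assumption III.1 holds for every $n$ with $\nu=e^{-2\ell/\sigma^2}$. We prove the following in Appendix E.

**Theorem VI.1.** *As $\Delta\to0$, the expected time until SMPS crashes is at most $\ell+3K\sigma^2+o(1)$.*

Conversely, this time is at least $\ell$, since the speed is at most one. Also $D=2T/\sigma^2$, so integrating Theorem V.2 over $T$ shows that it is at least $\gamma^2K\sigma^2-o(1)$. It therefore has order $\ell+K\sigma^2$ whenever $\nu\le1/(2K)$.

## VII. Conclusion

The risk of a statistical shield is governed by how distinguishable its two policies are through the noise. Faster control preserves a mission-level guarantee exactly when the noise has finite Fisher information, and in that limit one rollout per step is as good as $K$. Open directions include sharper constants at finite rates, and guarantees for smooth systems whose noise does not reach every actuated direction.

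## References

[1] Rami Atar, Kenny Chowdhary, and Paul Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA Journal on Uncertainty Quantification*, 2015.

[2] Osbert Bastani. Safe planning via model predictive shielding. *arXiv:1905.10691*, 2019.

[3] Osbert Bastani, Shuo Li, and Anton Xu. Safe reinforcement learning via statistical model predictive shielding. In *RSS*, 2021.

[4] Daniel M. Cherenson, Haejoon Lee, Taekyung Kim, and Dimitra Panagou. Distributionally robust safety under arbitrary uncertainties: A safety filtering approach. *arXiv:2605.12974*, 2026.

[5] Harold F. Dodge. A sampling inspection plan for continuous production. *Annals of Mathematical Statistics*, 1943.

[6] Kristoffer M. Frey, Ted J. Steiner, and Jonathan P. How. Collision probabilities for continuous-time systems without sampling. In *RSS*, 2020.

[7] Alexander W. Goodall and Francesco Belardinelli. Leveraging approximate model-based shielding for probabilistic safety guarantees in continuous environments. *arXiv:2402.00816*, 2024.

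[8] Peter J. Huber. *Robust Statistics*. Wiley, 1981.

[9] John L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

[10] Harold J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[11] Erich L. Lehmann and Joseph P. Romano. *Testing Statistical Hypotheses*. Springer, 2005.

[12] Shuo Li and Osbert Bastani. Robust model predictive shielding for safe reinforcement learning with stochastic dynamics. In *ICRA*, 2020.

[13] S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 1966.

[14] Georg Schildbach, Lorenzo Fagiano, Christoph Frei, and Manfred Morari. The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations. *Automatica*, 2014.

[15] Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] Zhuoyuan Wang, Haoming Jing, Christian Kurniawan, Albert Chern, and Yorie Nakahira. Myopically verifiable probabilistic certificates for safe control and learning. *arXiv:2404.16883*, 2024.

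## Appendix A: Proof of Theorem IV.1

Condition on $x_t$, and let $\hat p,p$ be densities of $\hat P_{x_t},P_{x_t}$. By (1) and $K\nu\le1$, SMPS uses $\hat\pi$ with probability
$$a=(1-\phi(x_t))^K\le\min\{1,e^{1-Kq_t}\}.$$
The next state has density $r=a\hat p+(1-a)p$. The expected increase of $v_t$ is $a(q_t-v_t)\le q_te^{1-Kq_t}\le1/K$, which gives the first bound.

For the second, let $\Psi(y)=y+4\Lambda y/(1+y)$. Put $m=Kv_t$, and let $y=KV_{t+1}\in[0,K]$, a function of the next state.

**Lemma A.1.** *We have $\int r\Psi(y)-\Psi(m)\le32\Lambda H^2+KM_\Lambda$.*

*Proof:* The function $\Psi$ is concave and increasing. If $a=0$ or $q_t\le v_t$, then $\int ry\le m$, and the left side is nonpositive by Jensen's inequality.

Otherwise, put $s=1+m$. Then $0<a\le\min\{1,e^{2-s}\}$, so $as^2\le4$. Define
$$z=\frac{1+y}{s},\qquad \tilde p=\min\{\hat p,\Lambda p\},\qquad b=\frac{as^2}{4\Lambda},\qquad p'=p-b(\tilde p-p).$$
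Since $b\le1/\Lambda$, we have $p'\ge0$. Also $y-m=s(z-1)$ and $\int p(z-1)=0$. The linear part of $\Psi$ therefore contributes
$$a\int(\hat p-p)(y-m)\le KM_\Lambda+as\int(\tilde p-p)(z-1)=KM_\Lambda-\frac{4\Lambda}{s}\int p'(z-1).$$
The other part contributes $\frac{4\Lambda}{s}\int r(1-1/z)$. Adding them and using $r/z+p'z\ge2\sqrt{rp'}$ gives
$$\int r\Psi(y)-\Psi(m)\le KM_\Lambda+\frac{4\Lambda}{s}\int\big(\sqrt r-\sqrt{p'}\big)^2.$$

Next, $|r-p'|\le(a+b)|\hat p-p|$. Moreover $r+p'\ge a\max\{\hat p,p\}$, because $r\ge a\hat p$ everywhere and $p'\ge p$ where $\hat p<p$. Thus
$$\big(\sqrt r-\sqrt{p'}\big)^2\le\frac{(a+b)^2(\hat p-p)^2}{a\max\{\hat p,p\}}\le4a\Big(1+\frac{s^2}{4}\Big)^2\big(\sqrt{\hat p}-\sqrt p\big)^2.$$

It remains to check that $a(1+s^2/4)^2/s\le2$. On $[1,2]$, the function $(1+s^2/4)^2/s$ is convex with endpoint values $25/16$ and $2$. On $[2,\infty)$, its product with $e^{2-s}$ has logarithmic derivative $-1-1/s+4s/(4+s^2)<0$. ∎

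Sum the lemma over $t$. Since $\mathbb E\Psi(Kv_n)\ge K\,\mathbb P(\text{crash})$ and $\Psi(Kv_0)\le5\Lambda K\nu$, dividing by $K$ proves the theorem. ∎

## Appendix B: Proof of Theorem IV.3

Let $\alpha=H^2/K\le2$, and let $\hat p,p$ be densities of $\hat Q,Q$. We use the Neyman–Pearson lemma [11] in the following form: the supremum defining $\beta(\alpha)$ is attained, and it equals $\inf_{\Lambda\ge0}(\Lambda\alpha+M_\Lambda)$.

*a) Upper bound:* By data processing, $H^2(x)\le H^2$ and $M_\Lambda(x)\le M_\Lambda$. Also $\nu\le1/K\le n\alpha/64$. Theorem IV.1 thus gives $p^*\le33n(\Lambda\alpha+M_\Lambda)$ for all $\Lambda\ge1$.

Replacing any $\Lambda<1$ by $1$ raises $\Lambda\alpha+M_\Lambda$ by at most $\alpha$. Since $\beta(\alpha)\ge\min\{1,\alpha\}\ge\alpha/2$, we obtain $p^*\le99n\beta(\alpha)$. Theorem IV.1 also gives $p^*\le2n/K$. Hence $p^*\le99n\rho$.

*b) Lower bound:* Put $g=H^2/32$, $r_0=(\hat p+p)/2$, and $G=\sqrt{r_0/p}\in(0,\infty]$.

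**Lemma B.1.** *We have $QG\le1-g$, and $(a\hat Q+(1-a)Q)(1/G)\le1-g$ for all $a\in[1/2,1]$.*

*Proof:* Since $\sqrt{r_0}+\sqrt p\le2(\sqrt{\hat p}+\sqrt p)$, we have $|\sqrt{r_0}-\sqrt p|\ge|\sqrt{\hat p}-\sqrt p|/4$. Thus $QG=\int\sqrt{r_0p}\le1-g$. The second quantity equals
$$\int\sqrt{r_0p}+(a-\tfrac12)\int(\hat p-p)(1/G-1),$$
and the last integrand is nonpositive. ∎

Scaling down an optimal test gives $\psi$ with values in $[0,1]$ such that $\hat Q\psi=\rho/256$ and $Q\psi\le\alpha/256=g/(8K)$.

Our system has one unsafe state, and safe states $(t,S)$ with $S\ge0$. It starts at $x_0=(0,1/\nu)$. For $t<n$, on signal $z$, it crashes with probability $\psi(z)/(1+S)$ and otherwise moves to
$$\big(t+1,\ S/G(z)+g\big).$$
States with $t=n$ are absorbing. Together with $x_0$ they form $\mathcal X_{\text{inv}}$, and we take $N=n$.

First, we show that the backup crashes from $(t,S)$ with probability at most $u(S)=1/(4K(1+S))$. The value $u(S/G+g)$ is concave and increasing in $G$, so
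$$Q\,u(S/G+g)\le u\big(S/(1-g)+g\big)\le u(S)/(1+g).$$
An immediate crash has probability at most $gu(S)/2\le gu(S)/(1+g)$. These two terms sum to at most $u(S)$, so backward induction on $t$ proves the bound.

In particular, Assumption III.1 holds. Moreover $\phi\le\rho/256+1/(4K)\le1/(2K)$ at safe states, so SMPS uses $\hat\pi$ there with probability at least $1/2$.

Now let $A_t$ indicate that the shielded robot is safe at step $t$, and let $\bar p$ be its crash probability. Lemma B.1 gives $\mathbb E[A_{t+1}S_{t+1}]\le(1-g)\mathbb E[A_tS_t]+g$, and hence
$$\mathbb E[A_tS_t]\le1+e^{-gt}/\nu.$$
By the assumption on $n$, the right side is at most $2$ for at least $n/2$ steps $t<n$. By the Cauchy–Schwarz inequality, the probability of crashing at such a step is at least
$$\frac{\rho}{512}\,\mathbb E\frac{A_t}{1+S_t}\ge\frac{\rho}{512}\cdot\frac{(\mathbb EA_t)^2}{\mathbb E[A_t(1+S_t)]}\ge\frac{\rho(1-\bar p)^2}{1536}.$$
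Thus $\bar p\ge n\rho(1-\bar p)^2/3072$. This implies both $\bar p\ge\min\{1/2,n\rho/12288\}$ and $1-\bar p\le\sqrt{3072/(n\rho)}$. ∎

## Appendix C: Proof of Theorem V.2

Given $x_t$, the next state in (2) is a function of $\omega_t$ and a signal $z$. The signal is $w_t$ under $\pi_{\text{backup}}$ and $w_t+\theta$ under $\hat\pi$, where $\theta$ depends on $x_t$ and $\|\theta\|_2\le B\sqrt\Delta$. Conversely, every system driven by $\mu$ and such a shift of $\mu$ can be written in the form (2).

*a) Infinite information:* Let $H_i^2(s)$ be the squared Hellinger distance between $\mu$ and its shift by $s$ in coordinate $i$. We claim that $\max_iH_i^2(s)/s^2\to\infty$ as $s\to0$.

Suppose instead that this ratio is at most $C$ along a sequence $s\to0$. Let $p_k$ be the density of $\mu$ convolved with a Gaussian of variance $1/k$. Convolution does not increase Hellinger distance, so Fatou's lemma gives $\int(\partial_i\sqrt{p_k})^2\le C$ for all $i,k$. By weak compactness and Rellich's theorem, a subsequence of $\sqrt{p_k}$ converges locally in $L^2$ to some $\varphi\ge0$ with a square-integrable weak gradient. Then $\mu$ has density $\varphi^2$, contradicting $I=\infty$.

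Take $s=B\sqrt\Delta$ in a maximizing coordinate. Then $nH^2\to\infty$, and $\rho\ge H^2/(2K)$. Theorem IV.3 applies for small $\Delta$ and proves (i).

*b) Preliminaries for finite information:* Let $h=IB^2\Delta/2$, so that $nh\to D$, and let $\hat p=p(\cdot-\theta)$. All asymptotic notation below refers to $\Delta\to0$ and is uniform over systems, states, and steps.

**Lemma C.1.** *We have $\|\hat p-p\|_1=O(\sqrt\Delta)$. There is $\eta=\eta(\Delta)\to0$ such that $\mathcal G=\{p>0,\ |\hat p-p|\le\eta p\}$ satisfies*
$$\int_{\mathcal G^c}|\hat p-p|=o(\Delta),\qquad\int_{\mathcal G}\frac{(\hat p-p)^2}{p}\le2h+o(\Delta).$$
*The second relation is an equality for a suitable $\theta$.*

*Proof:* Since $\sqrt p$ has a weak gradient in $L^2$,
$$\sqrt{\hat p}-\sqrt p=-\theta\cdot\nabla\sqrt p+o(\sqrt\Delta)\quad\text{in }L^2.\tag{3}$$
This gives $\|\hat p-p\|_1\le2H=O(\sqrt\Delta)$.

Fix $\eta\in(0,1)$ for the moment. Then $\mu(\mathcal G^c)\le\|\hat p-p\|_1/\eta\to0$. The gradient of $\sqrt p$ vanishes almost everywhere on $\{p=0\}$, so the finite measure $\|\nabla\sqrt p\|_2^2\,dz$ is absolutely continuous with respect to $\mu$. By (3), $\int_{\mathcal G^c}(\sqrt{\hat p}-\sqrt p)^2=o(\Delta)$.

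On $\mathcal G^c$ we have $\max\{\hat p,p\}\le(2/\eta)|\hat p-p|$, and so $|\hat p-p|\le(8/\eta)(\sqrt{\hat p}-\sqrt p)^2$. This proves the first relation for each fixed $\eta$, and hence for some $\eta$ tending to zero slowly enough.

Finally, $(\hat p-p)^2/p=(4+O(\eta))(\sqrt{\hat p}-\sqrt p)^2$ on $\mathcal G$, while $(\sqrt{\hat p}-\sqrt p)^2\le|\hat p-p|$ on $\mathcal G^c$. By (3), the second integral is $4\int(\theta\cdot\nabla\sqrt p)^2+o(\Delta)$. The maximum of the leading term over $\theta$ is $2h$. ∎

Let $a_t$ be the probability that the shield uses $\hat\pi$ at step $t$, given $x_0,\dots,x_t$. Given these states, the signal has density $r=a_t\hat p+(1-a_t)p$. We write $\mathrm{err}_t$ for any random variables with $\frac1n\sum_{t<n}\mathbb E|\mathrm{err}_t|=o(1)$.

**Lemma C.2.** *Both shields satisfy $a_t\le(1-\nu)^{-K}(1-v_t)^K+\mathrm{err}_t$. If $\phi(x_t)=q_t$ for all $t$, then $a_t=(1-v_t)^K+\mathrm{err}_t$.*

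*Proof:* Let $\delta=O(\sqrt\Delta)$ bound the total variation distance between $\hat P_x$ and $P_x$. Then $|q_t-v_t|\le\delta$. For SMPS, both statements follow from $a_t=(1-\phi(x_t))^K$ and (1).

For the pipelined shield, fix $t\ge K-1$ and put $\Pi_t=\prod_{i=0}^{K-1}(1-\phi(x_{t-i}))$. Consider a modified run that still draws rollouts but always uses $\pi_{\text{backup}}$ at steps $t-K+1,\dots,t-1$. The joint law of the states and rollout outcomes through step $t$ changes by at most $K\delta$ in total variation.

In the modified run, the last $K$ rollouts all succeed with conditional probability $\Pi_t$ given the states. Hence, for any function $g$ of $x_0,\dots,x_t$ with $|g|\le1$, the variable
$$g\cdot\big(\mathbf 1\{\text{the last }K\text{ rollouts succeed}\}-\Pi_t\big)$$
has mean zero in the modified run, and mean at most $2K\delta$ in the true run. Choosing $g=\operatorname{sign}(a_t-\Pi_t)$ gives $\mathbb E|a_t-\Pi_t|\le2K\delta$.

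Next, the conditional mean of $v_{t+1}-v_t$ has absolute value at most $\delta$, so
$$\mathbb E(v_{t+1}-v_t)^2\le\mathbb E(v_{t+1}^2-v_t^2)+2\delta.$$
The average of the right side over $t$ is at most $1/n+2\delta$. Thus $v_{t-i}=v_t+\mathrm{err}_t$ for each $i<K$. Applying (1), or the assumed equality, to each factor of $\Pi_t$ finishes the proof, since the first $K-1$ steps are negligible in the average. ∎

Our potential functions are
$$U_c(v)=(1-v)\,\Gamma^{-1/(2K)},\qquad\Gamma=1-(1-c)(1-v)^{2K},\qquad0\le c<1.$$
Differentiation gives
$$U_c'=-\Gamma^{-1-1/(2K)},\qquad U_c''=(2K+1)(1-c)(1-v)^{2K-1}\,\Gamma^{-2-1/(2K)}.$$
Thus $U_c$ is convex and decreasing, $U_c(1)=0$, and
$$(1-v)^{2K}\,\frac{U_c'(v)^2}{U_c''(v)}=\frac{U_c(v)}{(1-c)(2K+1)}.\tag{4}$$

*c) Safety guarantee:* Let $U=U_c$ with $c=\sqrt\nu$, which is smooth on $[0,1]$. Fix $\kappa\in(0,1)$; constants may depend on it.

**Lemma C.3.** *There is $C$ such that for $v\in[0,1-\kappa]$, $y\in[0,1]$, and $|\xi|\le1$,*
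$$(1+\xi)(U(y)-U(v))-U'(v)(y-v)\ge-\frac{U'(v)^2}{2U''(v)}\,\xi^2-C|\xi|^3.$$

*Proof:* The left side equals
$$(y-v)^2\int_0^1(1-s)\,U''(v+s(y-v))\,ds+\xi\,(U(y)-U(v)).$$
The integral is positive and continuous in $(v,y)$, so it is bounded away from zero. Since $U$ is Lipschitz, the expression is nonnegative unless $|y-v|=O(|\xi|)$. In that case it equals $\frac12U''(v)(y-v)^2+\xi U'(v)(y-v)+O(|\xi|^3)$, and we minimize this quadratic in $y-v$. ∎

Condition on $x_0,\dots,x_t$, and suppose $v=v_t\le1-\kappa$. Let $y=v_{t+1}$, viewed as a function of $(z,\omega_t)$; the integrals below also average over $\omega_t$. Since $\int p(y-v)=0$, the expected change in $U$ is
$$\int\Big(r\,(U(y)-U(v))-p\,U'(v)(y-v)\Big).$$
Off $\mathcal G$, convexity bounds the integrand below by $-U(0)|\hat p-p|$. On $\mathcal G$, apply Lemma C.3 with $\xi=a_t(\hat p-p)/p$, noting that $|\xi|\le\eta$. By Lemmas C.1 and C.2 and (4), the expected change is at least
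$$-h\,a_t^2\,\frac{U'(v)^2}{U''(v)}-o(\Delta)\ \ge\ -\lambda hU(v)-h\,\mathrm{err}_t,\qquad\lambda=\frac{1}{\gamma(2K+1)}.$$

Let $\tau$ be the first step with $v_t>1-\kappa$, or $n$ if there is none. Summing up to $\tau$ gives
$$\mathbb E\big[(1-\lambda h)^{-\tau}U(v_\tau)\big]\ge U(v_0)-o(1).$$
A crash forces $v_\tau>1-\kappa$. Since $(1-\lambda h)^{-n}\to e^{\lambda D}$, we obtain
$$U(0)\,\mathbb P(\text{no crash})+U(1-\kappa)\ge e^{-\lambda D}U(\nu)-o(1).$$
By convexity and $U'(0)=-U(0)/c$, we have $U(\nu)\ge(1-\sqrt\nu)U(0)\ge\gamma U(0)$. Letting $\Delta\to0$ and then $\kappa\to0$ proves the first inequality in (ii).

*d) A matching system:* Now let $U=U_0$ and $\lambda=1/(2K+1)$. Then $U(v)\ge1-v$, $U(\nu)\le\nu^{-1/(2K)}$, and $U(v)\to\infty$ as $v\to0$.

Choose $\theta$ giving equality in Lemma C.1, and define
$$\xi(z)=\mathbf 1_{\mathcal G}\,\frac{\hat p-p}{p}-\int_{\mathcal G}(\hat p-p),\qquad\zeta(v)=-(1-v)^K\,\frac{U'(v)}{U''(v)}.$$
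The constant subtracted in $\xi$ is $o(\Delta)$. Hence $\sup|\xi|=o(1)$ and $\int p\xi=0$, and each of $\int\hat p\xi$, $\int p\xi^2$, and $\int\hat p\xi^2$ equals $2h+o(\Delta)$.

Fix $0<\kappa<\min\{\nu,1-\nu\}$. The system has states $(t,v)$ and starts at $x_0=(0,\nu)$. In each of the first $n-1$ steps, it replaces $v$ by $v+\zeta(v)\xi(z)$ if $v\in[\kappa,1-\kappa]$, and leaves $v$ unchanged otherwise. For small $\Delta$, this keeps $v$ in $[\kappa/2,1-\kappa/2]$. In the last step, it crashes with probability $v$ and otherwise enters an absorbing safe state. That state and $x_0$ form $\mathcal X_{\text{inv}}$, and $N=n$.

Under $\pi_{\text{backup}}$, the coordinate $v$ is a martingale. It therefore equals $v_t$, Assumption III.1 holds, and $\phi(x_t)=q_t$. While $v\in[\kappa,1-\kappa]$ and $t<n-1$, Taylor's theorem, Lemma C.2, and (4) show that the expected change in $U$ under either shield is
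$$h\big(2a_t\zeta U'+\zeta^2U''\big)+o(\Delta)=-\lambda hU(v)+h\,\mathrm{err}_t.$$
Let $\tau$ be the exit time from $[\kappa,1-\kappa]$, capped at $n-1$. Then
$$\mathbb E\big[(1-\lambda h)^{-\tau}U(v_\tau)\big]\le U(\nu)+o(1).$$

The probability of no crash is $\mathbb E(1-v_\tau)$. Runs that do not exit contribute at most $e^{-\lambda D}U(\nu)+o(1)$, since $1-v\le U(v)$. Runs that exit above contribute at most $\kappa$. Runs that exit below have probability at most $U(\nu)/U(\kappa)+o(1)$. Letting $\Delta\to0$ and then $\kappa\to0$ proves the last inequality in (ii). ∎

## Appendix D: Proof of Theorem V.3

Let $\Psi(v)=(v+1/K)^{1-1/\alpha}$, which is concave and increasing. Since $K^{1/\alpha}=e$, we have $\Psi(v)\le e(v+1/K)$, $\Psi'\le e$, and $\Psi(1)-\Psi(0)\ge1-e/K$.

Condition on everything before the rollout at step $t$. Let $J_t$ indicate that no rollout failed in the preceding $K-1$ steps. If $J_t=0$ or $q_t\le v_t$, then $\Psi(v_t)$ does not increase in expectation, by Jensen's inequality. Otherwise, Hölder's inequality gives
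$$\hat P_{x_t}\Psi(V_{t+1})\le(1+R)\big(P_{x_t}V_{t+1}+1/K\big)^{1-1/\alpha}=(1+R)\Psi(v_t),$$
while $P_{x_t}\Psi(V_{t+1})\le\Psi(v_t)$. In this case $v_t<q_t\le\phi(x_t)+1/K$, by (1). So in every case, the expected increase of $\Psi(v_t)$ is at most $eRJ_t(\phi(x_t)+2/K)$.

The quantity $\mathbb E\sum_tJ_t\phi(x_t)$ is the expected number of steps at which $J_t=1$ and the rollout fails. Any two such steps are at least $K$ apart, so there are at most $\lceil n/K\rceil\le2n/K$ of them. Summing over $t$ gives
$$(1-e/K)\,\mathbb P(\text{crash})\le\mathbb E\Psi(v_n)-\Psi(0)\le e\nu+4enR/K.$$
For $K\ge8$, we have $e/(1-e/K)<4.2$, which gives the stated constants. ∎

## Appendix E: Proof of Theorem VI.1

Put $y=2x/\sigma^2$ and $h=2\Delta/\sigma^2$. The increments of $y$ are $\pm h+\sqrt{2h}\,w_t$, with the plus sign under $\hat\pi$. Under $\pi_{\text{backup}}$, the process $v=e^y$ is a martingale, so the backup crashes with probability at most $v$. Every rollout ends almost surely, and hence $\phi\le e^{2h}v$. Writing $A=(1-v)^K$, SMPS therefore uses $\hat\pi$ at a safe state with probability $a\ge A-O(h)$.

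For $v\in[0,1]$ and $y\le0$, define
$$\chi(v)=6Kv-1+2(1-v)^{2K},\qquad g(y)=\int_y^0\chi(e^s)\,ds.$$
Bernoulli's inequality gives $1+2Kv\le\chi\le1+6Kv$. Thus $0\le g(y)\le|y|+6K$, and
$$\chi-v\chi'=-1+2A^2+4Kv(1-v)^{2K-1}\le-1+2A(1+2Kv)\le-1+2A\chi.$$

Fix $\kappa>0$, and extend $g$ to $\mathbb R$ so that $g\ge-\kappa$ and its first three derivatives are bounded. At safe states, $g'=-\chi$ and $g''=-v\chi'$. By Taylor's theorem, the expected change in $g$ there is
$$h\big((2a-1)g'+g''\big)+O(h^{3/2})\le h\big(\chi-v\chi'-2A\chi\big)+O(h^{3/2})\le-h(1-o(1)).$$

Let $\tau$ be the step of the crash. Optional stopping at $\min\{\tau,t\}$, followed by $t\to\infty$, gives
$$(1-o(1))\,h\,\mathbb E\tau\le g(y_0)+\kappa\le2\ell/\sigma^2+6K+\kappa.$$
The elapsed time is $\Delta\tau=\sigma^2h\tau/2$. Letting $\Delta\to0$ and then $\kappa\to0$ completes the proof. ∎
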